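# RNNs can generate bounded hierarchical languages with almost no spare memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network that generates nested brackets must remember which brackets are open. For Dyck-$(k,m)$, with $k$ bracket types and nesting depth at most $m$, this takes more than $(m\log k)/p$ hidden units of $p$ bits each. Hewitt et al. (2020) gave a Simple RNN with about $6m\log k$ units, and Svete et al. (2024) reduced this to about $2m\log k$. We show by an explicit construction that $m\lceil\log k\rceil+11$ binary units are enough. When $k$ is a power of two, this is within ten units of the lower bound, for every $m$. We then show that for every fixed precision $p$ and all $k,m\ge2$, a Simple RNN needs only $(m\log k)/p+O(\log k\log m)$ units. The factor $\log m$ disappears when $k$ is a power of two. Finally, the optimal leading term is attainable even with a constant number of distinct weights.

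## 1 Introduction

Recurrent neural networks (RNNs; Elman, 1990) keep everything they know about a prefix in one vector of fixed size. To ask how well they handle hierarchical structure is partly to ask how large this vector must be.

Hewitt et al. (2020) made the question precise using Dyck-$(k,m)$. They proved that a Simple RNN generates this language with $6m\lceil\log k\rceil-2m$ hidden units, and an LSTM with half as many. They also proved that any machine whose state consists of $d$ numbers of $p$ bits needs $d\ge(m\log k)/p$. For the Simple RNN, these bounds differ by a factor of about $6p$. The construction of Svete et al. (2024) brings the factor down to about $2p$.

Our main contribution removes this factor and leaves a small additive term. With binary units, a Simple RNN generates Dyck-$(k,m)$ using
$$m\lceil\log k\rceil+11$$
units. With $p$-bit units, it does so using
$$\frac{m\log k}{p}+O(\log k\log m)$$
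units. If $k$ is a power of two, the additive term is $O(\log k)$ and does not depend on the depth. All of our networks have one layer, make one update per token, and use a linear softmax readout.

### 1.1 Motivating additive bounds

The lower bound holds for machines with unrestricted update rules. A Simple RNN is far more limited, and there are three natural reasons to expect it to need more space.

- It has one recurrent matrix for two operations, push and pop. Earlier Simple RNN constructions therefore keep two copies of the stack.
- Its units are easiest to control when saturated, and a saturated unit holds one bit.
- A stack that stays in place seems to need a pointer, which costs $\log m$ bits.

None of these costs is visible in a bound of the form $\Theta(m\log k)$. Our results show that each can be avoided.

## 2 Related Work

Threshold networks simulate finite automata (Minsky, 1967). The general simulations use a number of units polynomial in the number of states (Horne and Hush, 1994; Indyk, 1995), which for Dyck-$(k,m)$ is exponential in $m$.

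The closest work is that of Hewitt et al. (2020). We take from it the languages, the definition of generation, and the counting bound. We also follow its plan of proving a stack correspondence first and a readout second. Svete et al. (2024) extend the construction to a class of bounded pushdown language models. Their Proposition 4.1 maintains the Dyck stack in $2m\lceil\log(k+1)\rceil$ threshold units, the smallest published count we know of. They also match prescribed probabilities, which we do not attempt.

Another line of work stores the stack in the digits of a few units (Siegelmann and Sontag, 1992; Korsky and Berwick, 2019; Bhattamishra et al., 2020). There the precision grows with the depth, whereas here it is fixed.

Several of our tools are borrowed. Reading the highest nonzero position with geometric weights is standard in threshold logic (see Beigel, 1994). Moving data in blocks to hide a delay recalls the speed-up argument of Hartmanis and Stearns (1965), and our rings are delay-line memories. The code used in Lemma 7 is Duda's (2013) asymmetric numeral system for a uniform source. Measuring space by its excess over the counting bound, and changing base with little loss, are themes of succinct data structures (Pătraşcu, 2008; Dodis et al., 2010).

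## 3 Preliminaries and definitions

Throughout, $k\ge2$, $\log$ is base 2, and $b=\lceil\log k\rceil$. We write $[P]$ for the 0/1 value of a condition $P$.

### 3.1 Formal languages

The vocabulary is $\Sigma=\{\langle_a,\rangle_a:0\le a<k\}$, and $\omega$ marks the end of a string. The bits of a type $a$ are $a[0],\dots,a[b-1]$.

Start with an empty stack. When the stack is $a_1,\dots,a_D$, with top $a_D$, the following symbols are *legal*:

- any $\langle_a$ if $D<m$, which pushes $a$;
- $\rangle_{a_D}$ if $D\ge1$, which pops;
- $\omega$ if $D=0$.

**Definition 1 (Dyck-$(k,m)$).** Dyck-$(k,m)$ is the set of strings in $\Sigma^*\omega$ in which every symbol is legal. A *valid prefix* is a string in $\Sigma^*$ in which every symbol is legal.

### 3.2 Recurrent neural networks

**Definition 2 (Simple RNN).** Let $\mathbb P\subset\mathbb Q$ be finite, and let $\operatorname{rd}$ round to the nearest element of $\mathbb P$, with a fixed rule for ties. A Simple RNN over $\mathbb P$ with $d$ hidden units is given by
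$$h_0=\mathbf 0,\qquad h_t=\operatorname{rd}\big(\sigma(Wh_{t-1}+u(w_t))\big)\in\mathbb P^d,$$
$$w_t\mid w_{1:t-1}\sim\operatorname{softmax}(Vh_{t-1}+b_v).$$
Here $\sigma$ is the logistic sigmoid, and the vector $u(w)$ combines the input term for token $w$ with the bias. The network has *precision* $p$ if $|\mathbb P|=2^p$. It is *binary* if $\mathbb P=\{0,1\}$.

**Notes on finite precision.** As in Hewitt et al. (2020), a construction may choose $\mathbb P$. Precision restricts the state carried between tokens, which is what their lower bound counts. Affine maps and the softmax are evaluated exactly. The constant $h_0$ only expresses that the first step has no recurrent term, so we do not require $0\in\mathbb P$. Only Theorem 3 uses this freedom.

### 3.3 Formal language generation

**Definition 3 (generation; Hewitt et al., 2020).** A network *generates* $\mathcal L\subseteq\Sigma^*\omega$ if, for some $\epsilon>0$, $\mathcal L$ consists exactly of the strings whose symbols all have conditional probability at least $\epsilon$.

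Most of our networks have a stronger property.

**Definition 4 (even generation).** A network *evenly generates* Dyck-$(k,m)$ if its logits are $\theta F_w(h)$, where $e^\theta>2k+1$ and, after every valid prefix, the affine *scores* $F_w$ satisfy
$$F_w=0\ \text{ for legal }w,\qquad F_w\le-1\ \text{ for illegal }w.$$

Even generation implies generation with $\epsilon=1/(k+2)$ (Lemma 1). Increasing $\theta$ brings the prediction arbitrarily close to uniform on the legal symbols.

## 4 Formal results

This section states the theorems. Sections 5–7 explain the constructions, and the Appendix contains the proofs. We begin with binary units.

**Theorem 1.** *For all $k\ge2$ and $m\ge1$, a binary Simple RNN with $m\lceil\log k\rceil+11$ hidden units generates Dyck-$(k,m)$.*

The threshold $\epsilon$ in Theorem 1 is very small. Space for one more stack symbol removes this drawback.

**Theorem 2.** *For all $k\ge2$ and $m\ge1$, a binary Simple RNN with $(m+1)\lceil\log k\rceil+11$ hidden units evenly generates Dyck-$(k,m)$.*

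Both bounds also hold for the LSTMs of Hewitt et al. (2020), with $W_{\tilde c}=\mathbf 0$ (§D.3). The next theorem uses all $p$ bits of a unit.

**Theorem 3.** *Fix $p\ge1$. For all $k,m\ge2$, a Simple RNN of precision $p$ evenly generates Dyck-$(k,m)$ with at most*
$$\frac{m\log k}{p}+O(\log k\log m)$$
*hidden units. If $k$ is a power of two, $(m\log k)/p+O(\log k)$ units suffice. The implied constants depend only on $p$.*

Theorems 1–3 use some weights that are exponential in $m$, and in Theorem 3 the set $\mathbb P$ depends on $k$ and $m$. Hewitt et al. use only a constant number of distinct weights. The leading term survives that restriction.

**Theorem 4.** *Fix $p\ge1$. There are a set $\mathbb P\supseteq\{0,1\}$ of size $2^p$ and a finite set $\mathcal W$ with the following property. For all $k,m\ge2$, a Simple RNN over $\mathbb P$ evenly generates Dyck-$(k,m)$ with at most*
$$\frac{m\log k}{p}+O(m^{3/4}\log k)$$
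*hidden units, and all entries of $W$, $u$, $V/\theta$ and $b_v/\theta$ lie in $\mathcal W$. The implied constant depends only on $p$.*

**Note on memory.** For the example $k=100{,}000$, $m=3$ considered by Hewitt et al., the counts are as follows.

| Construction | Hidden units | Example |
|---|---|---|
| Hewitt et al., Simple RNN | $6mb-2m$ | 300 |
| Hewitt et al., LSTM | $3mb-m$ | 150 |
| Svete et al. | $2m\lceil\log(k+1)\rceil$ | 102 |
| Theorem 2 | $(m+1)b+11$ | 79 |
| Theorem 1 | $mb+11$ | 62 |
| Lower bound for $p=1$ | more than $m\log k$ | 50 |

**Lower bound.** We recall the counting argument of Hewitt et al. There are more than $k^m$ stacks, each reached by a nonempty valid prefix. The string that closes one stack and then ends is not a legal continuation of any other stack. So different stacks need different states, and $d>(m\log k)/p$.

For $k$ a power of two, the least number $d^*$ of binary units therefore satisfies
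$$m\log k+1\le d^*\le m\log k+11 .$$
For every fixed $p$, the least number of units is $(1+o(1))(m\log k)/p$ as $m\to\infty$, uniformly in $k$.

## 5 Stack construction in binary units

### 5.1 Cells that blink

We keep each stack element in a fixed place. The difficulty is to let one threshold unit hold, write and erase. Our cells follow the rule
$$x'=\neg x\wedge[\text{the cell is enabled}].$$
A cell that stays enabled flips at every step. This loses nothing, because every token changes the depth by one, so the depth determines the parity of the number of flips. A disabled cell is erased. A cell holding 0 is written by enabling it or not. One condition thus controls all three operations.

### 5.2 A stack without a pointer

Consider $k=2$. The top bit sits in a small register, and the other bits sit in an array of $m+6$ cells. At depth $D$, the highest 1 in the array is a *sentinel* in cell $D+6$. Each cell decides whether it is enabled from its position relative to the sentinel.

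A push enables every cell that a pop enables. So the cell just below the sentinel is always switched on, and the cell just above it is switched on only by a push. A push therefore leaves a stray 1, which vanishes at the next step. Here is a run with $m=3$, with the sentinel in bold.

| Token | Depth | $x_1\dots x_9$ | Top bit |
|---|---|---|---|
| (start) | 0 | 00000**1**000 | none |
| $\langle_1$ | 1 | 000010**1**00 | 1 |
| $\langle_0$ | 2 | 1000010**1**0 | 0 |
| $\langle_1$ | 3 | 00000010**1** | 1 |
| $\rangle_1$ | 2 | 1000000**1**0 | 0 |

The register takes four units and the parity of the depth takes one, for a total of $m+11$. For larger $k$, each further bit of the type uses $m$ cells that follow the same sentinel.

## 6 Stack constructions in $p$-bit units

Near $1/2$ the sigmoid is almost linear. On a fine grid of $2^p$ values there, a unit behaves like a clipped integer counter. A small input leaves its value unchanged, and a slightly larger input moves it by one.

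We use two arrays of such counters, and the sentinel of each array addresses the other. One array is static. The other is reflected at every step, so that its unused cells alternate between the smallest and the largest value. This alternation makes both increments and decrements possible. The result is a slow stack that holds $n$ bits in $n/p+O(1)$ units.

A short buffer serves the tokens in real time and exchanges whole blocks with the slow stacks. When $k$ is not a power of two, the blocks are first converted to base two. For Theorem 4 we replace the arrays by rings in which the data circulate, so that only the entrance to each ring needs gating.

## 7 Defining the generating distribution

In Theorems 2–4, the state exposes the top symbol, together with flags for an empty and a full stack. On a nonempty stack, the score of $\rangle_a$ is minus the Hamming distance between $a$ and the top symbol.

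Theorem 1 has no room for a register holding the whole top symbol. Its readout compares $a$ with all stack slots at once, using geometrically increasing weights. Slots above the top contribute zero, and the top slot outweighs all those below it. The sentinel supplies the offset that makes a match positive and a mismatch negative.

## 8 Discussion and conclusion

On Dyck-$(k,m)$, a Simple RNN needs barely more state than an unrestricted machine. The counting bound has the correct leading constant at every fixed precision. For binary units and $k$ a power of two, it is correct to within ten units.

These are results about representation, and we make no claim about learning. The constants in Theorems 3 and 4 grow exponentially with $p$. We do not know whether the additive term can be made independent of $m$ when $k$ is not a power of two, or when the weights come from a fixed finite set.

---

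## A Appendix outline

§B collects two basic facts. §C builds the binary stack, and §D derives Theorems 1 and 2 from it. §E reduces generation to the construction of a slow stack. §F and §G build slow stacks and prove Theorems 3 and 4.

A prime denotes the value after the next token. Array entries with out-of-range indices are zero.

## B Preliminaries

**Binary units.** Let $v$ be an integer-valued sum of an affine function of the state and a function of the token. If $\{0,1\}\subseteq\mathbb P\subset[0,1]$, then
$$\operatorname{rd}\big(\sigma(C(v-\tfrac12))\big)=[v\ge1]$$
for a large constant $C$ depending only on $\mathbb P$. For large $C$, the saturating sigmoid of Hewitt et al. gives the same value without rounding.

The conjunction of such a test with binary units, their negations, and conditions on the token is again one test: subtract a large constant for each failed conjunct. The negation of a test is also a test. So a unit that should start at 1 can be stored as its complement, at no cost.

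**Lemma 1 (probability correctness).** *Suppose that after every valid prefix, a symbol has probability at least $\epsilon$ exactly when it is legal. Then the network generates Dyck-$(k,m)$. Under even generation, this hypothesis holds with $\epsilon=1/(k+2)$.*

*Proof.* In a string of the language, every symbol is legal and follows a valid prefix. In any other string, the first illegal symbol follows a valid prefix and has probability below $\epsilon$.

There are always between 1 and $k+1$ legal symbols. Under even generation, the softmax denominator therefore lies between 1 and $k+1+2ke^{-\theta}<k+2$. Legal symbols have probability at least $1/(k+2)$. Illegal symbols have probability at most $e^{-\theta}<1/(k+2)$. ∎

## C Proving stack correspondence in $mb+11$ units

### C.1 Description of the memory

The units are:

- $x_j$ for $1\le j\le m+6$;
- $y_{j,\ell}$ for $1\le j\le m$ and $1\le\ell<b$;
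- $\pi$, $r_0^+$, $r_1^+$, $r_0^-$ and $r_1^-$.

There are $(m+6)+m(b-1)+5=mb+11$ of them. Put $\rho_i=r_i^++r_i^-$.

A binary state *represents* the stack $a_1,\dots,a_D$ if the following hold.

**(X)** For $1\le j<D$, $x_j\equiv a_j[0]+D-1-j\pmod 2$. Also $x_{D+6}=1$, the bit $z=x_{D+4}$ is arbitrary, and all other $x_j$ are zero.

**(Y)** For $1\le j\le D$, $y_{j,\ell}\equiv a_j[\ell]+D-j\pmod2$. For $j>D$, $y_{j,\ell}=0$.

**(R)** $\pi=D\bmod2$, and $\rho_i=[D\ge1\ \wedge\ \pi=i\ \wedge\ a_D[0]=0]$.

Initially $x_6=1$ and all other units are zero. This represents the empty stack. We store $x_6$ complemented, so that $h_0=\mathbf0$.

### C.2 Description of the dynamics

Let $o=[\text{the token is an open bracket}]$. Let $o_\ell=[\text{the token is some }\langle_a\text{ with }a[\ell]=1]$. Define the linear forms
$$S_j=x_{j-1}+3x_{j+1}-3x_{j+3}+x_{j+6}+x_{j+7}+8\sum_{i\ge j+8}x_i-2\rho_{j\bmod2},$$
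$$R_j=x_{j+5}+2x_{j+6}+3\sum_{i\ge j+7}x_i,$$
$$G_i=\sum_{\substack{2\le n\le m\\ n\not\equiv i\ (\mathrm{mod}\ 2)}}2^n\,(x_{n+6}-2x_{n-1}).$$
The updates are
$$\begin{aligned}
x_j'&=[x_j=0\ \wedge\ S_j+2o\ge3],\\
y_{j,\ell}'&=[y_{j,\ell}=0\ \wedge\ R_j+o+o_\ell\ge3],\\
\pi'&=[\pi=0],\\
(r_i^+)'&=[o=1\ \wedge\ o_0=0\ \wedge\ \pi\ne i],\\
(r_i^-)'&=[o=0\ \wedge\ \pi\ne i\ \wedge\ G_i\ge1].
\end{aligned}$$
By §B, each update is computed by one unit.

### C.3 Proof of correctness

**Lemma 2 (stack correspondence).** *After every valid prefix, the state represents the stack of that prefix.*

*Proof.* We use induction on the prefix. Suppose the state represents $a_1,\dots,a_D$, and a legal bracket is read.

*Property (X).* Call cell $j$ *enabled* if $S_j+2o\ge3$. It is never enabled if $S_j\le0$. It is enabled exactly on a push if $S_j\in\{1,2\}$, and always if $S_j\ge3$. The term $\rho_{j\bmod2}$ vanishes when $j-D$ is odd. Substituting (X) and (R) gives:

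| $j-D$ | $S_j$ | Enabled |
|---|---|---|
| $\le-2$ | at least $8-3-2=3$ | always |
| $-1$ | $x_{j-1}+1$ | on a push |
| $0$ | $x_{j-1}+1-2[a_D[0]=0]$ | on a push, if $a_D[0]=1$ |
| $1$ | $-3z$ | never |
| $3$ | $3z-3$ | never |
| $5$ | $z+3$ | always |
| $7$ | $1$ | on a push |
| $2,4,6$, or $\ge8$ | $-2\rho_{j\bmod2}$ | never |

On a push, the cells $j<D$ flip, and cell $D$ receives $a_D[0]$ if $D\ge1$. Cells $D+5$ and $D+7$ become 1, and the latter exists because $D<m$. All other cells become 0. This is (X) at depth $D+1$.

On a pop, the cells $j\le D-2$ flip, cell $D+5$ becomes 1, and all other cells become 0. This is (X) at depth $D-1$.

*Property (Y).* By (X),
$$R_j\ge3\ \ (j<D),\qquad R_D=2,\qquad R_{D+1}=1,\qquad R_j=0\ \ (j>D+1).\tag{1}$$
So the slots $j<D$ flip. Slot $D$ flips on a push and is erased on a pop. Slot $D+1$ receives the bits $o_\ell$, and higher slots stay zero. This is (Y) for the new stack.

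*Property (R).* The parity flips, as required. Both $(r_i^+)'$ and $(r_i^-)'$ vanish unless $i$ is the new parity, so let $i\not\equiv D\pmod2$. On a push, $\rho_i'=1$ exactly when bit 0 of the new top is zero.

On a pop, $G_i$ is a sum over $n\equiv D\pmod 2$. For such $n>D$, we have $x_{n+6}=0$. We also have $x_{n-1}=0$, because $n-1-D$ is positive and odd. If $D=1$, this gives $G_i=0$ and $\rho_i'=0$, as required.

If $D\ge2$, the term $n=D$ equals $2^D(1-2a_{D-1}[0])$. The lower terms have total absolute value at most $2\cdot2^D\sum_{t\ge1}4^{-t}<2^D$. Since $G_i$ is an integer, $G_i\ge1$ exactly when $a_{D-1}[0]=0$. ∎

## D Proving generation with binary units

Let $\nu_a=\rho_0+\rho_1$ if $a[0]=1$, and $\nu_a=1-\rho_0-\rho_1$ otherwise. Then $\nu_a\in\{0,1\}$, and $\nu_a=[a[0]\ne a_D[0]]$ when $D\ge1$. By (X), we also have $x_{m+6}=[D=m]$.

### D.1 Proof of Theorem 1

Put $\Lambda=8b+1$ and $M=2\Lambda^{m-1}$. Define
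$$\phi_{a,j}=\Big(1-2\sum_{\ell=1}^{b-1}a[\ell]\Big)x_{j+6}+2\sum_{\ell=1}^{b-1}(2a[\ell]-1)\,y_{j,\ell},\qquad
\Phi_a=\sum_{j=1}^m\Lambda^j\phi_{a,j}.$$
Always $|\phi_{a,j}|\le4b$. For $j>D$ we have $\phi_{a,j}=0$, so $\Phi_a=0$ when $D=0$. For $D\ge1$,
$$\phi_{a,D}=1-2\,\#\{\ell\ge1:a[\ell]\ne a_D[\ell]\}.$$
The terms $j<D$ of $\Phi_a$ have total absolute value less than $4b\Lambda^D/(\Lambda-1)=\Lambda^D/2$. Hence $\Lambda^D/2<\Phi_a<3\Lambda^D/2$ if $a$ and $a_D$ agree on all bits $\ell\ge1$, and $\Phi_a<0$ otherwise.

Use the integer scores
$$F_{\rangle_a}=\Phi_a-1-2\Lambda^m\nu_a,\qquad F_{\langle_a}=M-(M+1)x_{m+6},\qquad F_\omega=-\sum_{i\ge7}x_i .$$
By the bounds above and (X), legal symbols have score at least 0, and illegal symbols have score at most $-1$. If $D<m$, the largest score is exactly $M$. If $D=m$, the only legal symbol has score greater than $\Lambda^m/2-1\ge M$.

Take logits $\theta F_w$ with $e^\theta>2k+1$, and let $\epsilon=e^{-\theta M}/(2k+1)$.

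- The softmax denominator is always at least $e^{\theta M}$. So illegal symbols have probability at most $e^{-\theta-\theta M}<\epsilon$.
- If $D<m$, the denominator is at most $(2k+1)e^{\theta M}$. So legal symbols have probability at least $\epsilon$.
- If $D=m$, the legal symbol has the largest score. So its probability is at least $1/(2k+1)\ge\epsilon$.

Lemma 1 completes the proof. ∎

### D.2 Proof of Theorem 2

Keep $x$, $\pi$ and $r_i^\pm$. Their updates do not involve $y$, so (X), (R) and (1) still hold. Now use cells $y_{j,\ell}$ only for $j\le m-1$. Add units $\tau_\ell^+,\tau_\ell^-$ for $1\le\ell<b$, and a unit $\mathsf{empty}$ that starts at 1. The total is
$$(m+11)+(m-1)(b-1)+2(b-1)+1=(m+1)b+11 .$$
With $\tau_\ell=\tau_\ell^++\tau_\ell^-$, the new updates are
$$\begin{aligned}
y_{j,\ell}'&=[y_{j,\ell}=0\ \wedge\ 2R_{j+1}+3o+\tau_\ell\ge6],\\
(\tau_\ell^+)'&=o_\ell,\\
(\tau_\ell^-)'&=\Big[o=0\ \wedge\ \sum_{n=2}^m4^n(2y_{n-1,\ell}-x_{n+6})\ge1\Big],\\
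\mathsf{empty}'&=\Big[o=0\ \wedge\ \sum_{i\ge8}x_i\le0\Big].
\end{aligned}$$
We claim that the following hold after every valid prefix.

1. $y_{j,\ell}\equiv a_j[\ell]+D-1-j\pmod2$ for $j<D$, and $y_{j,\ell}=0$ for $j\ge D$.
2. $\tau_\ell=a_D[\ell]$ if $D\ge1$, and $\tau_\ell=0$ otherwise.
3. $\mathsf{empty}=[D=0]$.

They hold initially. By (1), the slots $j\le D-2$ always flip. Slot $D-1$ flips on a push and is erased on a pop. Slot $D$ receives $o\tau_\ell$, and higher slots stay zero. This preserves the first claim.

The second claim is clear on a push. On a pop, the terms $n>D$ of the sum vanish, so the sum is zero if $D=1$. If $D\ge2$, the term $n=D$ is $4^D(2a_{D-1}[\ell]-1)$, and the lower terms total less than $4^D$ in absolute value. This preserves the second claim. The third holds because $\sum_{i\ge8}x_i=0$ exactly when $D\le1$.

The scores
$$F_{\langle_a}=-x_{m+6},\qquad F_\omega=\mathsf{empty}-1,$$
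$$F_{\rangle_a}=-\mathsf{empty}-\nu_a-\sum_{\ell\ge1:\,a[\ell]=0}\tau_\ell-\sum_{\ell\ge1:\,a[\ell]=1}(1-\tau_\ell)$$
satisfy Definition 4. ∎

### D.3 The same bounds for LSTMs

The LSTM of Hewitt et al. has $c_t=f_t\odot c_{t-1}+i_t\odot\tilde c_t$ and $h_t=o_t\odot\tanh(c_t)$, with saturating nonlinearities. Using biases alone, set the forget gate to $\mathbf0$, and set the output gate and $\tilde c_t$ to $\mathbf1$. Let the input gate compute the binary updates above. Then $c_t$ is our binary state and $h_t=\tanh(1)\,c_t$. Dividing the recurrent and readout matrices by $\tanh(1)$ gives the same distribution.

## E Reducing generation to a slow stack

### E.1 Signals and stores

We add a binary unit $\mathsf{started}$, which is 0 at time 0 and 1 afterwards. Replacing the state $z$ by $z+(1-\mathsf{started})z^{\rm init}$ in every affine map lets us choose any initial state $z^{\rm init}$.

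A *signal* is a sum of distinct binary units, possibly plus $1-\mathsf{started}$, whose value is 0 or 1 on all valid prefixes. A sum of mutually exclusive signals built from different units is again a signal.

**Lemma 3 (Boolean logic).** *Take a Boolean function of $O(1)$ signals at time $t-1$ and $O(1)$ conditions on $w_t$. With $O(1)$ units, it can be made the value at time $t$ of a new signal with a prescribed initial value. Feedback is allowed. The tests computed by these units have bounded integer coefficients.*

*Proof.* Use one unit for each satisfying assignment, computing the conjunction that describes that assignment. At most one of these units fires. Take their sum, adding $1-\mathsf{started}$ if the initial value is 1. ∎

We use three consequences freely.

- A controller with $O(1)$ states, inputs and outputs costs $O(1)$ units.
- An $L$-bit register that holds, shifts or loads under such control costs $O(L)$ units.
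- A circuit with $G$ gates of fan-in two costs $O(G)$ units. Its output is correct once its input has been constant for as many steps as its depth.

**Definition 5 (store).** A *store* for a set of binary words, with capacity $n$ and delay $T$, is a subnetwork with the following interface.

Its input signals are $\mathsf{push}$, $\mathsf{pop}$ and a word $\mathsf{in}$. A *request* is a one-step pulse on $\mathsf{push}$ or $\mathsf{pop}$. The caller keeps requests more than $T$ steps apart and keeps the number $c$ of stored words in $[0,n]$. After a push at time $t$, the caller holds $\mathsf{in}$ at a fixed word of the set during $[t,t+T]$.

The store starts empty and acts as a stack. From $T$ steps after a request until the next request, its *status signals* show $[c=c_0]$ for each $c_0\in\{0,n-5,\dots,n\}$. If the request was a pop, a word $\mathsf{out}$ of signals shows the removed word during the same interval. The status signals are also correct before the first request.

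Stores of equal capacity can run side by side, each holding part of a word. For $n\le m$, the status signals can always be supplied by a binary counter with $O(\log m)$ units and delay $O(\log m)$.

### E.2 Hiding the delay

**Lemma 4 (buffer).** *Suppose there is a store for blocks of $s$ bracket types, written in binary, with capacity $n=\lfloor m/s\rfloor$ and delay $T\le s-2$. Then $O(s\log k)$ further units of the kind in Lemma 3 give even generation of Dyck-$(k,m)$. The scores have bounded integer coefficients.*

*Proof.* **Schedule.** Divide time into epochs with boundaries $0,s,2s,\dots$. Let $c$ be the number of stored blocks at the latest boundary, and put $\Delta=D-sc$. A buffer holds the stack positions $sc+1,\dots,D$. At a boundary we choose a mode for the coming epoch:

- if $\Delta>3s$, *spill* the lowest buffered block to the store;
- if $\Delta\le2s$ and $c>0$, *fetch* the top block of the store;
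- otherwise, stay *idle*.

If the boundary is at time $t$, the request is issued at time $t+1$. Its result is ready by time $t+s-1$. In the step to time $t+s$, we update $c$ and load any fetched block.

We claim that at every boundary
$$0\le\Delta\le4s,\qquad\text{and}\qquad\Delta>s\ \text{ if }c>0.\tag{2}$$
This holds at time 0, and an epoch changes $D$ by at most $s$. A spill takes $\Delta$ from $(3s,4s]$ into $(s,4s]$. A fetch takes it from $(s,2s]$ into $(s,4s]$. An idle epoch with $c>0$ takes it from $(2s,3s]$ into $(s,4s]$. An idle epoch with $c=0$ takes it from $[0,3s]$ into $[0,4s]$. This proves (2).

Consequently $D-sc\le5s$ throughout an epoch, and $D>sc$ whenever $D\ge1$. Both statements remain true after the last token of the epoch, with the old value of $c$. A spill has $s(c+1)<D\le m$, so the capacity is respected.

**Layout.** The buffer has $5s$ slots of $b$ signals, grouped into five banks of $s$ slots. Position $i$ uses slot $(i-1)\bmod5s$, so buffered positions never collide. The lowest buffered block lies in bank $c\bmod5$.

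During a spill, $D-sc>2s$, so this bank does not change. During a fetch, $D-sc\le3s$, so the destination bank $(c-1)\bmod5$ is free.

**Implementation.** Keep one-hot signals for $t\bmod s$, $D\bmod5s$, $c\bmod5$ and $\Delta\in\{0,\dots,5s\}$. Keep also the mode, and a copy of the status signals taken in the last step of each epoch. Range tests on $\Delta$ are sums of one-hot signals, so they are signals.

The next value of each kept signal, and of each request line, depends on $O(1)$ signals and on the token. The same is true of a slot bit. It takes the token's bit when a push addresses it, takes a bit of $\mathsf{out}$ when its bank is loaded, and otherwise stays unchanged. The word $\mathsf{in}$ copies bank $c\bmod5$ at every step. Lemma 3 implements all of this with $O(sb)$ units.

**Readout.** We have $D=1$ exactly when $c=0$ and $\Delta=1$. Since $\Delta\le5s$, we have $D=m-1$ exactly when $c=c_0$ and $\Delta=m-1-sc_0$ for some $c_0\in\{n-5,\dots,n\}$. Hence Lemma 3 gives signals
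$$\mathsf{empty}'=[o=0\wedge D=1],\qquad\mathsf{full}'=[o=1\wedge D=m-1],$$
with initial values 1 and 0.

As Hewitt et al. do, we expose each bit of the top symbol together with its complement. For $0\le\ell<b$ and $v\in\{0,1\}$, put
$$\mathsf{top}_{\ell,v}'=[o=1\wedge o_\ell=v]+\sum_{i=0}^{5s-1}\big[o=0\ \wedge\ (D-2)\bmod 5s=i\ \wedge\ \text{bit }\ell\text{ of slot }i\text{ is }v\big].$$
The summands are mutually exclusive, and they cost $O(sb)$ units in all. If a pop leaves the stack nonempty, the new top was already buffered. So $\mathsf{top}_{\ell,v}=[a_D[\ell]=v]$ whenever $D\ge1$. The scores
$$F_{\langle_a}=-\mathsf{full},\qquad F_\omega=\mathsf{empty}-1,\qquad F_{\rangle_a}=-\mathsf{empty}-\sum_{\ell=0}^{b-1}\mathsf{top}_{\ell,1-a[\ell]}$$
satisfy Definition 4. ∎

### E.3 Splitting the bracket types

For $k,m\ge2$, put $r=\max(0,\lfloor\log(k/m)\rfloor)$ and $\kappa=\lceil k/2^r\rceil$. A type $a$ consists of $r$ *low bits* and a *high part* $\lfloor a/2^r\rfloor<\kappa$.

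If $r=0$, then $\kappa=k<2m$. Otherwise $m\le k/2^r<2m$ and $\kappa2^r\le k(1+1/m)$. In both cases,
$$2\le\kappa\le\min(k,2m),\qquad m(r+\log\kappa)\le m\log k+2.\tag{3}$$

## F Proving generation with $p$-bit units

In this section $N=2^p$, and constants may depend on $p$.

### F.1 Sigmoid units as counters

Let $Q(v)=\min(N-1,\max(0,\lfloor v\rfloor))$. A *staircase network* has $z_0=\mathbf0$ and $z_t=Q(Wz_{t-1}+u(w_t))$. For integer $v$, we have $Q((N-1)v)=(N-1)[v\ge1]$. So, after rescaling, staircase networks have binary units, and §E applies to them.

**Lemma 5.** *A staircase network with $d$ units is simulated by a Simple RNN of precision $p$ with $d+1$ units, in which $z_t$ is a fixed linear function of $h_t$ for all $t\ge0$.*

*Proof.* There are finitely many states and tokens. Adding a small positive constant to all biases therefore makes every preactivation $v$ a non-integer without changing its floor. Let $\gamma>0$ be the least distance from such a $v$ to an integer.

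For a small rational $\eta>0$, take $\mathbb P=\{\frac12+\eta i:0\le i<N\}$. As $v$ increases, $\operatorname{rd}(\sigma(4\eta(v-\frac12)))$ passes from level $i-1$ to level $i$ at
$$v=\frac12+\frac{\sigma^{-1}\big(\frac12+\eta(i-\frac12)\big)}{4\eta}.$$
Since $(\sigma^{-1})'(\frac12)=4$, this tends to $i$ as $\eta\to0$. Choose $\eta$ so that all $N-1$ of these points are less than $\gamma$ from their limits. Then every preactivation $v$ satisfies
$$\operatorname{rd}\big(\sigma(4\eta(v-\tfrac12))\big)=\tfrac12+\eta\,Q(v).$$

Add a reference unit $h_*$ with preactivation zero, and read $z_i$ as $(h_i-h_*)/\eta$. This gives $z=\mathbf0$ at time 0. At all later times $h_*=\frac12$, and the simulation follows by induction. ∎

### F.2 A store for bits

**Lemma 6.** *In a staircase network, there is a store for single bits with capacity $n$, delay $O(1)$, and $n/p+O(1)$ units.*

*Proof.* **Arrays.** We keep two arrays $A,B\in\{0,\dots,N-1\}^{n'}$, where $n'=\lfloor n/(2p)\rfloor+1$. The units hold $A$ and $\tilde B$, where $\tilde B=B$ at even times and $\tilde B=(N-1)\mathbf1-B$ at odd times. This takes at most $n/p+2$ units.

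For a nonzero array $Z$, let $H(Z)$ be the index of its highest nonzero entry. Define
$$\mu_j(Z)=3N\sum_{i\ge j+2}Z_i-Z_{j-1}-Z_j-Z_{j+1}.$$
Then $\mu_j(Z)\le-1$ if $|H(Z)-j|\le1$, and $\mu_j(Z)\ge0$ otherwise. Put $M_j=\mu_j((N-1)\mathbf1)$, so that $\mu_j(\tilde B)=M_j-\mu_j(B)$ at odd times. Choose $\delta>0$ with $\delta(|\mu_j(Z)|+1)<\frac12$ for all $j$ and all arrays $Z$.

There are nine control signals $\alpha_j^-,\alpha_j^+,\beta_j$, with subscripts taken modulo 3. At most one is on at a time. The updates are
$$\begin{aligned}
A_j'&=Q\Big(A_j+\tfrac12+\delta\mu_j(\tilde B)-\tfrac12\alpha_j^-+\big(\tfrac12-\delta M_j-\delta\big)\alpha_j^+\Big),\\
\tilde B_j'&=Q\Big(N-1-\tilde B_j+\tfrac12+\delta\mu_j(A)-\tfrac12\beta_j\Big).
\end{aligned}$$
An entry of $A$ or $B$ whose controls are off keeps its value. The controls act as follows, with results clipped to $[0,N-1]$.

- With $\alpha_j^-$ on at an even time, the argument of $Q$ is $A_j+\delta\mu_j(B)$. So $A_j$ decreases by one if $\mu_j(B)\le-1$, and is otherwise unchanged.
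- With $\alpha_j^+$ on at an odd time, the argument is $A_j+1-\delta(\mu_j(B)+1)$. So $A_j$ increases by one if $\mu_j(B)\le-1$, and is otherwise unchanged.
- With $\beta_j$ on, the argument is $N-1-\tilde B_j+\delta\mu_j(A)$. If $\mu_j(A)\le-1$, then $B_j$ increases by one when the time is even and decreases by one when it is odd. Otherwise $B_j$ is unchanged.

Three consecutive indices have different residues modulo 3. So a controller that knows $H(B)\bmod3$ and the parity of the time can increment or decrement any single entry $A_j$ with $|j-H(B)|\le1$. The same holds with $A$ and $B$ exchanged.

**A stack of pairs.** Between operations, the entries below some index $J$ hold data, $A_J=B_J=1$, and all higher entries are zero. Initially $J=1$. The controller remembers $J\bmod3$.

To push a pair $(v,v')\in\{0,\dots,N-1\}^2$:

1. Using $H(B)=J$, set $A_{J+1}=1$ and $A_J=v$.
2. Using $H(A)=J+1$, set $B_{J+1}=1$ and $B_J=v'$.

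To pop, when $J\ge2$:

1. Using $H(B)=J$, set $A_J=0$. Count $A_{J-1}$ down to zero, which reveals its value, and then set it to 1.
2. Using $H(A)=J-1$, set $B_J=0$. Count $B_{J-1}$ down to zero, and then set it to 1.

The countdowns need zero tests. During the first and the second countdown, respectively,
$$A_{J-1}\ne0\iff\sum_iN^{2i+3}A_i>\sum_iN^{2i}B_i,$$
$$B_{J-1}\ne0\iff\sum_iN^{2i+1}B_i>\sum_iN^{2i}A_i .$$
To see this, read each sum as a numeral in base $N$. In the first line, the right side has its leading digit in place $2J$. The left side has its leading digit in place $2J+1$ if $A_{J-1}\ne0$, and has no nonzero digit above place $2J-1$ otherwise. In the second line, the corresponding places are $2J-2$, $2J-1$ and $2J-3$.

Neither inequality mentions $J$, so each is tested by one binary unit. Every operation takes $O(N)$ steps of a finite controller.

**Bits.** The controller keeps fewer than $2p$ of the top bits in its own state. On reaching $2p$ bits, it pushes them as a pair. When asked to pop while holding none, it first pops a pair.

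The number of stored bits is $2p(J-1)$ plus the number in the controller. For any fixed $J_0\ge1$, we have $J\ge J_0$ exactly when $\sum_{i\ge J_0}A_i\ge1$. So the status signals cost $O(1)$ units and $O(1)$ delay. ∎

### F.3 A store for other alphabets

**Lemma 7.** *Let $m\ge2$, $2\le\kappa\le2m$, $g=\lceil\log m/\log\kappa\rceil$ and $n\le m$. In a staircase network, there is a store for $g$-tuples from $\{0,\dots,\kappa-1\}$, written in binary, with capacity $n$, delay $O(\log m)$, and $(ng\log\kappa)/p+O(\log m)$ units.*

*Proof.* Let $K=\kappa^g\le2m^2$. Identify a tuple $(v_0,\dots,v_{g-1})$ with $v=\sum_jv_j\kappa^j<K$, which is a linear function of its bits. We use a bit store and a binary register $X$. Initially $X=Km$, and between operations $Km\le X<2Km$. The operations are those of Duda (2013).

- **Push $v$.** While $X\ge2m$, push $X\bmod2$ to the bit store and replace $X$ by $\lfloor X/2\rfloor$. Then replace $X$ by $KX+v$.
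- **Pop.** Output $X\bmod K$ and replace $X$ by $\lfloor X/K\rfloor$. While $X<Km$, pop a bit $e$ and replace $X$ by $2X+e$.

**Correctness.** The push loop ends with $m\le X<2m$, so the final value lies in $[Km,2Km)$. The value before that loop is at least $Km$, and every value after a halving is below $Km$. So the pop loop stops exactly when it has restored the earlier register and bit store. Thus a pop undoes the matching push.

**Space.** The configuration therefore depends only on the current contents, and it suffices to consider at most $n$ consecutive pushes. Let $\Psi$ be the number of stored bits plus $\log X$. A halving step does not increase $\Psi$. For $X\ge m$ we have $KX+v<KX(1+1/m)$, so a push increases $\Psi$ by at most $\log K+\log(1+1/m)$.

Between operations, $X$ is at least its initial value. Hence at most $n\log K+2$ bits are ever stored. By Lemma 6, they take $(n\log K)/p+O(1)$ units.

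**Arithmetic.** The register has $O(\log m)$ bits. Each loop runs $O(\log m)$ times. An iteration consists of one threshold test, one shift and one request to the bit store.

It remains to multiply and divide. Let $Y$ be an integer linear function of signals that are held fixed, and let $c_1,\dots,c_L$ be positive integers. Consider the binary units
$$e_i'=\Big[Y-\sum_{l<i}c_le_l\ge c_i\Big],\qquad1\le i\le L.$$
By induction on $i$, from step $i$ onward $e_i$ is the $i$th bit of the greedy expansion of $Y$, whatever the starting values were.

For the multiplication, take $Y=KX+v$ and decreasing powers of two. For the division, take $Y=X$. List first the numbers $2^iK$, for $i=\lceil\log 2m\rceil-1,\dots,0$. Then, for each $j=g-1,\dots,0$, list the numbers $2^i\kappa^j$, for $i=\lceil\log\kappa\rceil-1,\dots,0$. The greedy expansion gives $\lfloor X/K\rfloor$ in binary, followed by each base-$\kappa$ digit of $X\bmod K$ in binary.

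In both cases $L=O(\log m)$. The controller waits $L$ steps, timed by a chain of $L$ signals, and then loads the result into registers. A counter supplies the status signals. ∎

### F.4 Completing the proof of Theorem 3

**When $k$ is a power of two.** Let $s=O(1)$ exceed the delay in Lemma 6 by two, and let $n=\lfloor m/s\rfloor$. Run $s\log k$ bit stores side by side. They use
$$s\log k\,\big(n/p+O(1)\big)\le\frac{m\log k}{p}+O(\log k)$$
units. Lemma 4 adds $O(\log k)$ units, and Lemma 5 adds one.

**General $k$.** Take $r$ and $\kappa$ from §E.3, and $g$ from Lemma 7. Let $T=O(\log m)$ bound the delays in Lemmas 6 and 7 for all $n\le m$. Let $s$ be the least multiple of $g$ with $s\ge T+2$, and let $n=\lfloor m/s\rfloor$. Then $s=O(\log m)$ and $s/g=O(\log\kappa)$.

Store the low bits of a block in $sr$ copies of Lemma 6, and its high parts in $s/g$ copies of Lemma 7. The number of units is
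$$sr\Big(\frac np+O(1)\Big)+\frac sg\Big(\frac{ng\log\kappa}{p}+O(\log m)\Big)\le\frac{m(r+\log\kappa)}{p}+O(\log k\log m).$$
By (3), the first term on the right is at most $(m\log k+2)/p$. Lemma 4 adds $O(\log k\log m)$ units, and Lemma 5 adds one. ∎

## G Extending to a finite set of weights

### G.1 Values that can be copied

Fix a finite set $\mathbb P$ with $\{0,1\}\subseteq\mathbb P\subset[0,1]$. Call $v\in\mathbb P$ *copyable* if $\operatorname{rd}(\sigma(4v-2))=v$. Suppose that $\mathbb P$ has at least $2^q$ copyable values, for an integer $q\ge1$. We prove the bound of Theorem 4 over this $\mathbb P$, with $q$ in place of $p$. Constants may depend on $\mathbb P$.

First we check that $q=p$ is attainable. For $p=1$, take $\mathbb P=\{0,1\}$. For $N=2^p\ge4$, take
$$\mathbb P=\{0,1\}\cup\{\tfrac12+i/N^2:0\le i<N-2\}.$$
Since $\sigma(4x)=\frac12+\frac12\tanh(2x)$, we have
$$\big|\sigma(4x)-\tfrac12-x\big|\le\tfrac43|x|^3.\tag{4}$$
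For $0\le x<1/N$, the right side is less than $1/(2N^2)$, so the middle values are copyable. They lie in $[\frac12,\frac34)$, while $\sigma(-2)<\frac18$ and $\sigma(2)>\frac78$. So 0 and 1 are copyable too.

Ordinary fixed-point numbers also qualify, with a smaller $q$. For the multiples of $2^{-f}$ in $[0,1]$ with $f\ge2$, (4) shows that every value within $0.72\cdot2^{-f/3}$ of $\frac12$ is copyable. This gives $q=\lfloor2f/3\rfloor$.

### G.2 A store made of rings

**Lemma 8.** *For $\lambda\ge1$ and $n\le m$, there is a store over $\mathbb P$ for words of $q\lambda$ bits with capacity $n$, delay $O(\lambda+\log m)$, and $n(\lambda+2)+O(\lambda+\log m)$ units. Its weights lie in a finite set depending only on $\mathbb P$.*

*Proof.* Assign distinct copyable values $v_\xi$ to the strings $\xi\in\{0,1\}^q$. A word is then a sequence of $\lambda$ such values. Use $n$ rings of $\lambda$ cells each. Every cell but the first copies its predecessor.

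The first cell of ring $j$ is the sum of three units. They copy the last cells of rings $j$, $j-1$ and $j+1$, and are gated by the signals $\mathsf{hold}$, $\mathsf{down}$ and $\mathsf{up}$ respectively. Exactly one of these signals is on. A unit with source value $v$ and gate $e$ has preactivation $4v-2-C(1-e)$. For a large constant $C$, it rounds to 0 when $e=0$. Ring $n+1$ is read as zero, and the source that replaces ring 0 is described below.

A one-hot clock divides time into periods of $\lambda$ steps, and the gates are constant within each period. Over one period, a word in ring $j$ returns to ring $j$ under $\mathsf{hold}$, moves to ring $j+1$ under $\mathsf{down}$, and moves to ring $j-1$ under $\mathsf{up}$. Its order is preserved. We maintain that at each period boundary, the $j$th word from the top lies in ring $j$. The contents of unused rings do not matter.

To push, run one $\mathsf{down}$ period while feeding ring 1 the values of $\mathsf{in}$, last value first. The source is $\sum_{i,\xi}v_\xi e_{i,\xi}$. Here the binary unit $e_{i,\xi}$, computed one step ahead, says that the clock is at phase $i\in\{0,\dots,\lambda-1\}$ and that group $\lambda-i$ of $\mathsf{in}$ equals $\xi$.

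To pop, run one $\mathsf{up}$ period. Binary units compare each cell of ring 1 with each midpoint between consecutive elements of $\mathbb P$. One step after the period starts, these units identify the word that lay in ring 1 at the boundary. A register loads that word into $\mathsf{out}$.

The clock and these interfaces cost $O(\lambda)$ units, and a counter supplies the status signals. Apart from the bounded coefficients of Lemma 3, the weights are fixed expressions in $C$ and the elements of $\mathbb P$. ∎

### G.3 Completing the proof of Theorem 4

Take $r$ and $\kappa$ from §E.3, and now let $g=\lceil m^{1/4}/\log\kappa\rceil$. A group of $g$ high parts has $L=g\lceil\log\kappa\rceil=O(m^{1/4})$ bits. Encode the group as the binary numeral of its value in base $\kappa$, which has $\lceil g\log\kappa\rceil$ bits.

Encoding takes $L$ conditional additions of constants. Decoding takes $L$ comparisons and conditional subtractions, by the greedy expansion in Lemma 7. So both have circuits of size and depth $O(L^2)=O(\sqrt m)$.

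Let $s$ be a multiple of $g$. A block of $s$ types is encoded in
$$E=sr+\frac sg\lceil g\log\kappa\rceil\le s(r+\log\kappa)+\frac sg$$
bits. Divide these bits among as few copies of Lemma 8 as possible, with ring lengths at most $\lceil\sqrt m\rceil$ that sum to $\lceil E/q\rceil$. A chain of signals delays each push until the encoders have settled. The combined store has delay at most some $T=\Theta(\sqrt m)$ that does not depend on $s$.

Choose $s$ to be the least multiple of $g$ with $s\ge T+2$. Then $s=\Theta(\sqrt m)$ and $n=\lfloor m/s\rfloor=O(\sqrt m)$, and there are $O(\log k)$ ring stores.

**Counting hidden units.** By (3),
$$nE\le m(r+\log\kappa)+m/g\le m\log k+2+m^{3/4}\log k .$$
The ring stores use $nE/q+O(\sqrt m\log k)$ units. The encoders and decoders use $O((s/g)L^2)=O(m^{3/4}\log k)$ units. Lemma 4 adds $O(\sqrt m\log k)$ units. The total is at most
$$\frac{m\log k}{q}+O(m^{3/4}\log k).$$

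Every unit comes from Lemma 3 or Lemma 8, and the scores have bounded integer coefficients. So the entries of $W$, $u$, $V/\theta$ and $b_v/\theta$ lie in a finite set depending only on $\mathbb P$. Taking the set from §G.1 with $q=p$ proves Theorem 4. ∎
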